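\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm,includeheadfoot]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{The exact minimax risk of testing for unspecified periodicities in binary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ independent binary variables and ask whether their success probabilities are constant or periodic with an unknown period. The test of Schmidtke and Vetter for this problem has asymptotic level $\alpha$, depends on an auxiliary integer and misses infinitely many periods. We give a test without tuning parameters which has level $\alpha$ for every $n$ and is consistent against every periodic alternative. For periods up to $R=o(n/\sqrt{\log n})$, profiles of arbitrary shape and arbitrarily rare successes, we find an explicit number $z_n$ such that uniformly consistent testing is possible if and only if $z_n\to\infty$. In the critical window for growing $R$, the minimax risk is $\Phi(-z_n)+o(1)$. Our test attains this risk, up to its level $\alpha$, without knowing any of the parameters.
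\end{abstract}

\section{Introduction}

The search for a cycle of unknown length usually starts from the periodogram. \cite{fisher} divided its largest ordinate by the sum of all ordinates and found the law of this ratio for Gaussian white noise, and \cite{dm} showed that the limit theory extends to non-Gaussian noise. Regarding power, \cite{jn} construct near-optimal tests against a given number of sinusoids, and \cite{cel} obtain the detection boundary for sparse superpositions of sinusoids, both in Gaussian noise. \citet[Theorem 8]{cch} allow a general periodic signal in a Hilbert space. They prove consistency of the maximal periodogram for periods of order $o(n^{1/4})$, provided that the first Fourier coefficient is large enough.

The present paper concerns independent observations $Y_1,\dots,Y_n\in\{0,1\}$ with $\P(Y_i=1)=p_i\in[0,1]$. The sequence $p=(p_i)$ is periodic, its smallest period is denoted by $r$, and the hypotheses are
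\begin{equation}\label{hyp}
H_0: r=1\qquad\text{and}\qquad H_1: r\ge2 .
\end{equation}
Nothing is assumed about the shape of the profile $p_1,\dots,p_r$. The signal may thus be spread over all $r-1$ harmonics. In addition, successes may be so rare that a Gaussian approximation gives the wrong answer.

The closest earlier work is \cite{sv}. Building on a chi-square test for a given period, which they attribute to Coakley, the authors fix an integer $d$, average the data within the residue classes modulo $d$, and apply Fisher's test to the $d$ averages. They prove that this test has asymptotic level $\alpha$ and describe its behaviour under fixed alternatives. Its limiting power is only $\alpha$ if $r$ and $d$ are coprime, and it is not consistent for $r=2$ (their Theorems 2.8 and 2.9). Even $r=d$ can fail. If all but one of $p_1,\dots,p_d$ coincide, then the limiting periodogram is flat, and their Theorem 2.7 shows that the power tends to zero.

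We fold the series modulo every $d\le n/2$ and count the pairs and the triples of successes which share a residue class. The resulting test has level $\alpha$ in finite samples and detects every alternative in \eqref{hyp}. Our main result, Theorem \ref{thm:main}, shows that it is optimal, and determines the minimax risk over all profiles with period at most $R$, mean $\mu$ and variance at least $\sigma^2$. If $R\to\infty$ and successes are not too rare, the risk tends to $\Phi(-z)$ at
\[
\frac{n\sigma^2}{\mu(1-\mu)}=2\sqrt{R\log R}+z\sqrt{2R},
\]
where $\Phi$ is the standard normal distribution function. The boundary changes once the number of successes is of order $\sqrt{R\log R}$ or less, and one formula covers both situations. We are not aware of an earlier sharp detection boundary for \eqref{hyp}.

Several of our ingredients are classical. Scanning a chi-square statistic over trial periods is the epoch folding of astronomy \citep{leahy}, and \cite{shg} estimate and test for an integer period by cross-validation. Aggregating tests with weighted levels is a standard route to adaptivity \citep{bhl}. For a known period the problem resembles uniformity testing, where pair counts go back to \cite{gr}, random perturbations give the lower bound \citep{paninski}, and sharp constants have been studied by \cite{hm}, \cite{gp} and \cite{kipnis}. Truncated likelihood ratios are a standard tool for lower bounds \citep{is}, and our risk formula has the form of the second-order expansions of information theory, see \cite{wh}. The additional difficulty here is that all periods compete for the same observations. We handle it by bounding the mixed moments of all orders of the likelihood ratios for different prime periods.

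Section \ref{sec:main} introduces the test and states the results. Section \ref{sec:fin} deals with its computation and gives an example, and Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}

For $2\le d\le n/2$ put $m=\lfloor n/d\rfloor$ and
\[
S_a=\sum_{j=0}^{m-1}Y_{a+jd}\quad(1\le a\le d),\qquad K=\sum_{a=1}^dS_a,\qquad M_d=d\binom m2 .
\]
Thus $M_d$ is the number of pairs among the first $md$ time points which are congruent modulo $d$. The pair and triple counts are
\[
T_{d,2}=\sum_{a=1}^d\binom{S_a}2,\qquad T_{d,3}=\sum_{a=1}^d\binom{S_a}3 .
\]
Triples always refer to the rarer symbol: in $T_{d,3}$ we replace $S_a$ by $m-S_a$ if $K>md/2$, and we set $T_{d,3}=0$ if $K=md/2$. Let $\P^*$ be the uniform distribution on the binary vectors of length $md$ with $K$ ones, and let $\pi_{d,k}$ be the $\P^*$-probability that $T_{d,k}$ is at least as large as its observed value. For $\alpha\in(0,1)$ the test is
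\begin{equation}\label{test}
\varphi_{n,\alpha}=\mathbf 1\Big\{\min(\pi_{d,2},\pi_{d,3})\le\frac{\alpha}{5d\log^2d}\ \text{ for some }2\le d\le n/2\Big\}.
\end{equation}

\begin{lemma}\label{lem:level}
If $Y_1,\dots,Y_n$ are exchangeable, in particular under $H_0$, then $\E[\varphi_{n,\alpha}]\le\alpha$.
\end{lemma}

The power depends on the tails of the permutation distributions at probabilities of about $1/d$. These are described by the function $h(u)=(1+u)\log(1+u)-u$.

\begin{lemma}\label{lem:tail}
Let $0<K<md$, and set $\hat\mu=K/(md)$, $\hat\lambda=M_d\hat\mu^2(1-\hat\mu)^2$ and $U_d=T_{d,2}-M_d\hat\mu^2$. There is a universal constant $C_0$ such that for all $y>0$:
\begin{itemize}
\item[(a)] $\P^*(U_d\ge y)\le C_0\hat\lambda/y^2$.
\item[(b)] $\P^*(U_d\ge y+C_0)\le C_0(\log d)^2\big(\exp(-\hat\lambda h(y/\hat\lambda))+d^{-2}\big)$.
\item[(c)] If $K\le d^{3/5}$, then $\P^*(T_{d,3}\ge C_0)\le C_0d^{-4}$.
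\end{itemize}
\end{lemma}

We now define the strength of a signal. For $M>0$, $\mu\in(0,1)$, $\sigma>0$ and $r\ge2$ let
\begin{equation}\label{par}
v=\mu(1-\mu),\qquad \lambda=Mv^2,\qquad x=M\sigma^2,\qquad \tau=x/\lambda,
\end{equation}
and
\begin{equation}\label{zeta}
J=\lambda h(\tau),\qquad V=(\lambda+x)\log^2(1+\tau),\qquad \zeta(M,\mu,\sigma,r)=\frac{J-\log r}{\sqrt V}.
\end{equation}
One should think of $\lambda$ as the null variance of the pair count and of $x$ as its excess under the alternative. Then $J$ and $V$ are the mean and the variance of the log-likelihood ratio of a Poisson law with mean $\lambda+x$ against one with mean $\lambda$, computed under the former. The term $\log r$ is the cost of not knowing the period.

For a sequence $p$ with period $2\le r\le n/2$ we write
\[
\mu(p)=\frac1r\sum_{a=1}^rp_a,\qquad\sigma^2(p)=\frac1r\sum_{a=1}^r(p_a-\mu(p))^2,\qquad z_n(p)=\zeta(M_r,\mu(p),\sigma(p),r).
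\]
From now on all parameters except $\alpha$ may depend on $n$, and limits refer to $n\to\infty$.

\begin{theorem}\label{thm:power}
Let $p=p^{(n)}$ have period $2\le r\le n/2$.
\begin{itemize}
\item[(a)] If $z_n(p)\to\infty$, then $\E_p[\varphi_{n,\alpha}]\to1$.
\item[(b)] If $r\le n/3$, $r\to\infty$, $M_r\sigma^2(p)\to\infty$ and $z_n(p)\to z\in\R$, then $\liminf\E_p[\varphi_{n,\alpha}]\ge\Phi(z)$.
\end{itemize}
\end{theorem}

The triples deal with profiles that have a few high peaks, which inflate the variance of the pair count. Part (a) already removes all the exceptions in \cite{sv}.

\begin{corollary}\label{cor:fixed}
The test \eqref{test} is consistent against every fixed sequence with period $r\ge2$. More generally, it is consistent if $r$ and $\mu(p)\in(0,1)$ are fixed and $n\sigma^2(p)\to\infty$.
\end{corollary}

To see that Theorem \ref{thm:power} cannot be improved, consider the class
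\[
\cA=\{p:\ p\text{ has period }2\le r\le R,\ \mu(p)=\mu,\ \sigma(p)\ge\sigma\},
\]
where $R\ge2$ is an integer, $\mu\in(0,1)$ and $\sigma>0$. Its minimax risk is
\[
\gamma_n=\inf_\psi\Big(\sup_{p\text{ constant}}\E_p[\psi]+\sup_{p\in\cA}\E_p[1-\psi]\Big).
\]
The infimum runs over all randomised tests based on $Y_1,\dots,Y_n$, and these may use $R$, $\mu$ and $\sigma$.

\begin{theorem}\label{thm:lower}
Let $R\le n/2$ and $M=R\binom{\lceil n/R\rceil}2$. Suppose that $R\to\infty$, $M\sigma^2\to\infty$ and $\limsup\zeta(M,\mu,\sigma,R)\le z\in\R$. Then $\cA$ is non-empty for large $n$, and $\liminf\gamma_n\ge\Phi(-z)$.
\end{theorem}

The two bounds combine to give the main result. It places no restriction on $\mu$.

\begin{theorem}\label{thm:main}
Let $R=o(n/\sqrt{\log n})$, let $\cA$ be non-empty, and set
\[
z_n=\zeta\Big(\frac{n^2}{2R},\mu,\sigma,R\Big).
\]
\begin{itemize}
\item[(a)] We have $\gamma_n\to0$ if and only if $z_n\to\infty$. In this case $\inf_{p\in\cA}\E_p[\varphi_{n,\alpha}]\to1$ for every $\alpha\in(0,1)$.
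\item[(b)] If $R\to\infty$, $n^2\sigma^2/R\to\infty$ and $z_n\to z\in[-\infty,\infty]$, then
\[
\gamma_n\longrightarrow\Phi(-z),\qquad\text{and}\qquad\liminf_{n\to\infty}\,\inf_{p\in\cA}\E_p[\varphi_{n,\alpha}]\ge\Phi(z)\quad\text{for every }\alpha\in(0,1).
\]
\end{itemize}
\end{theorem}

So the sum of the two worst-case errors of $\varphi_{n,\alpha}$ exceeds $\gamma_n$ by at most $\alpha+o(1)$, for every class covered by (b) and however small $\alpha$ is. We record two special cases.

\begin{corollary}\label{cor:explicit}
In the setting of Theorem \ref{thm:main} let $R\to\infty$.
\begin{itemize}
\item[(a)] If $nv/(\sqrt R\log R)\to\infty$ and $n\sigma^2/(v\sqrt{2R})-\sqrt{2\log R}\to z\in\R$, then $\gamma_n\to\Phi(-z)$.
\item[(b)] Let $n\mu/\sqrt{2R\log R}\to c$ and $\sigma^2/\mu^2\to t$ with $c,t\in(0,\infty)$. Then $\gamma_n\to0$ if $c^2h(t)>1$, and $\gamma_n\to1$ if $c^2h(t)<1$.
\end{itemize}
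\end{corollary}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] In the situation of Corollary \ref{cor:explicit}(b), the Gaussian formula from part (a) would place the boundary at $c^2t^2/2=1$. Since $h(t)<t^2/2$, this is too optimistic for rare events.
\item[(b)] Theorem \ref{thm:power}(a) and Theorem \ref{thm:lower} cover all periods up to $n/2$. They differ in how they count the last, incomplete cycle, which changes the number of pairs by a factor of at most three. The condition $R=o(n/\sqrt{\log n})$ makes this difference negligible. We do not determine the exact risk for longer periods. For bounded $R$ or bounded $n^2\sigma^2/R$ we only claim the criterion in Theorem \ref{thm:main}(a).
\item[(c)] Lemma \ref{lem:level} also applies if the $p_i$ are drawn independently from a common distribution, since the $Y_i$ are then i.i.d. It does not cover general serial dependence.
\end{itemize}
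\end{remark}

\section{Finite sample properties}\label{sec:fin}

\subsection{Computation}
The test needs neither simulation nor asymptotic quantiles. For $K<md/2$, the number of binary vectors with $K$ ones and $T_{d,k}=t$ is the coefficient of $u^Kw^t$ in
\[
\Big(\sum_{j=0}^m\binom mj u^jw^{\binom jk}\Big)^d .
\]
For $k=2$ this holds for every $K$, and for $k=3$ the case $K>md/2$ follows by symmetry. The degrees are at most $n$ and $n^3$, so all $\pi_{d,k}$ can be computed exactly in polynomial time.

One may also calibrate $\Pi=\min_{d,k}5d(\log d)^2\pi_{d,k}$ by permuting all $n$ observations, in the manner of \cite{wy}. Lemma \ref{lem:level}, applied to the permutation law, shows that the resulting $p$-value is at most $\Pi$. The calibrated test therefore keeps the level and rejects whenever \eqref{test} does, so it inherits all our power statements.

\subsection{An example}
Take $n=1200$, $d=60$ and $\alpha=0.05$, as in the simulations of \cite{sv}. Let $p_i=1/2$ if $60$ divides $i$, and $p_i=0$ otherwise. All $K\sim B(20,1/2)$ successes lie in one class modulo $60$. Their statistic equals $1/29$, or $0$ if $K=0$, and never reaches the critical value $0.2033$. In contrast, for $K\ge4$,
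\[
\pi_{60,2}=60\binom{20}K\Big/\binom{1200}K\le60^{-3}<\frac{0.05}{300\log^260}.
\]
Hence \eqref{test} has power at least $\P(K\ge4)=1-1351/2^{20}>0.998$. Both powers are continuous in $p$, so the contrast persists for small positive probabilities in the other classes.

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes constants which may change from line to line. When bounding a limit inferior or superior we pass to subsequences without relabelling. Exchanging zeros and ones leaves $U_d$, $\hat\lambda$, the test, $v$ and $\sigma$ unchanged, so we always assume $\mu\le1/2$.

\subsection{Auxiliary inequalities}
In addition to \eqref{par} and \eqref{zeta} we write
\[
L=\log r,\qquad\ell=\log(1+\tau),\qquad\kappa=\sqrt{\lambda+x},\qquad H_\lambda(y)=\lambda h(y/\lambda),
\]
so that $J=H_\lambda(x)$ and $\sqrt V=\kappa\ell$. The integrand in $h(\tau)=\int_0^\tau\log(1+u)\,du$ is increasing and concave, and $u/(1+u)\le\log(1+u)\le u$. This gives
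\begin{equation}\label{elem}
\frac{x\ell}2\le J\le x\ell,\qquad\frac{x^2}{2\kappa^2}\le J\le\frac{x^2}{2\lambda},\qquad J\le V\le2J+\frac{4J^2}x .
\end{equation}
For the last bound use $\lambda\ell^2\le x\ell\le 2J$ and $x\ell^2\le4J^2/x$. If $x\to\infty$ and $r\to\infty$, it follows that
\begin{equation}\label{crit}
\zeta=O(1)\ \Longrightarrow\ J/L\to1,\qquad\qquad J\le2L\ \Longrightarrow\ 1+\tau=r^{o(1)}.
\end{equation}
Indeed, $|J-L|\le C\sqrt J+o(J)$ in the first case, and $\ell\le2J/x=o(L)$ in the second.

The function $h$ is convex, $h(u)/u$ increases, and $h(u)/u^2=\int_0^1(1-t)(1+tu)^{-1}dt$ decreases. Hence, for $c,y,\lambda'>0$,
\begin{equation}\label{Hineq}
H_{\lambda'}(cy)\ge\min(1,\lambda/\lambda')\min(1,c^2)H_\lambda(y),\qquad H_\lambda(y)\ge J+\ell(y-x).
\end{equation}

For $y_1,\dots,y_\nu\in\{0,1\}$ with sum $S$, and $q\in[0,1]$, put
\begin{equation}\label{W}
W_{\nu,q}(S)=\sum_{i<j}(y_i-q)(y_j-q)=\binom S2-(\nu-1)qS+\binom\nu2q^2 .
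\end{equation}
Then
\begin{equation}\label{Wbound}
-\nu q\le W_{\nu,q}(S)\le(S-\nu q)^2/2 .
\end{equation}
The upper bound follows by adding the diagonal terms. For the lower bound let $u=(\nu-1)q$ and note that $2W_{\nu,q}(S)\ge(S-u)(S-1-u)-u$. The product is negative only if $0\le S-1<u<S$, and then it is at least $-u$. If $S\sim B(\nu,q)$ and $w=q(1-q)$, then $W=W_{\nu,q}(S)$ satisfies
\begin{equation}\label{Wmom}
\E W=0,\qquad\E W^2=\binom\nu2w^2,\qquad\E W^4\le C\big((\nu w)^2+(\nu w)^4\big).
\end{equation}
For the last bound, a non-zero term in the expansion involves $j\in\{2,3,4\}$ indices, each at least twice, and is at most $w^j$ in modulus.

Finally, we use Bennett's inequality \citep[Theorem 2.9]{blm}. If $X_a\le\beta$ are independent, with $\beta>0$, $\E X_a\le0$ and $\sum_a\E X_a^2\le\lambda$, then
\begin{equation}\label{bennett}
\P\Big(\sum_aX_a\ge y\Big)\le\exp\big(-\beta^{-2}H_\lambda(\beta y)\big)\le\exp\Big(-\frac{y^2}{2(\lambda+\beta y)}\Big),\qquad y>0 .
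\end{equation}

\subsection{Proof of Lemma \ref{lem:level}}
Given $K$, the first $md$ observations have law $\P^*$, so $\P(\pi_{d,k}\le u)\le u$. The claim follows from the union bound and
\[
\sum_{d\ge2}\frac1{d\log^2d}\le\frac1{2\log^22}+\frac1{\log2}<\frac52 .
\]
\qed

\subsection{Proof of Lemma \ref{lem:tail}}
In this proof we write $\mu,\lambda$ for $\hat\mu,\hat\lambda$ and $L=\log d$, and we assume $\mu\le1/2$. Let $\P_0$ be the law of $md$ independent $B(1,\mu)$ variables and $W_a=W_{m,\mu}(S_a)$. Under $\P^*$ we have $U_d=\sum_aW_a$.

We begin with (c), whose assumption reads $m\mu\le d^{-2/5}$. Let $F$ be the event that the classes with $S_a\ge3$ contain at least $60$ ones in total. On $F$ there are $60$ ones within at most $20$ classes. Under both $\P^*$ and $\P_0$, any $60$ given positions all carry ones with probability at most $\mu^{60}$. Therefore
\begin{equation}\label{heavy}
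\max\{\P^*(F),\P_0(F)\}\le d^{20}(20m\mu)^{60}\le Cd^{-4}.
\end{equation}
Outside $F$ we have $T_{d,3}<\binom{60}3$, which proves (c).

Next we remove the conditioning on $K$. Split the classes into $B$ blocks, $2\le B\le d$, of at least $d/(2B)$ classes each. Let $\nu_b$ be the number of positions in block $b$. At a configuration with $k$ ones outside this block, the $\P^*$-law of the observations outside the block has $\P_0$-density
\[
\frac{\P(B(\nu_b,\mu)=K-k)}{\P(B(md,\mu)=K)}\le C\sqrt{\frac{md}{\nu_b}}\le C\sqrt B .
\]
Here we used the standard bounds $\max_j\P(B(\nu,\mu)=j)\le C(\nu v)^{-1/2}$ and $\P(B(md,\mu)=K)\ge(8mdv)^{-1/2}$. The second one is Stirling's formula and uses $K=md\mu$. Let $U^{(b)}$ be the sum of the $W_a$ outside block $b$. Since $\sum_bU^{(b)}=(B-1)\sum_aW_a$, we obtain
\begin{equation}\label{decond}
\P^*(U_d\ge y)\le CB^{3/2}\max_b\P_0\big(U^{(b)}\ge(1-1/B)y\big).
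\end{equation}
Part (a) follows with $B=2$ from Chebyshev's inequality.

For (b) we may assume that $d$ is large and, by decreasing $y$, that $H_\lambda(y)\le2L$. Take $B=\lceil L\rceil$ and $y'=(1-1/B)y$. By \eqref{Hineq}, $H_\lambda(y')\ge H_\lambda(y)-4$. In view of \eqref{decond} it suffices to show that
\begin{equation}\label{goal}
\P_0\Big(U^{(b)}\ge y'+\tbinom{60}2\Big)\le C\big(e^{-H_\lambda(y')}+d^{-2}\big).
\end{equation}
Suppose first that $m\mu\le d^{-2/5}$. By \eqref{W}, $W_a\le\max\{1,\binom{S_a}2\}$. Outside $F$, replacing each $W_a$ by $\min(W_a,1)$ thus lowers $U^{(b)}$ by at most $\binom{60}2$. Now \eqref{heavy} and \eqref{bennett} with $\beta=1$ give \eqref{goal}.

Otherwise $s=mv\ge d^{-2/5}/2$ and $\lambda\ge ds^2/4\ge L$. Apply \eqref{bennett} to $\pm(S_a-m\mu)$ and use \eqref{Wbound}. Outside an event of probability $2d^{-2}$, all $W_a$ are then at most $\beta=C(sL+L^2)$. Moreover $y\le C\sqrt{\lambda L}$ by \eqref{elem}, so that $\beta y/\lambda\le CL^{5/2}d^{-1/10}$. For the variables $\min(W_a,\beta)$, the last exponent in \eqref{bennett} is therefore at least
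\[
(1-\beta y/\lambda)\frac{y'^2}{2\lambda}\ge(1-\beta y/\lambda)H_\lambda(y')\ge H_\lambda(y')-1
\]
in modulus. This proves \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{thm:power}}
We only use $d=r$, and take $M=M_r$, $\mu=\mu(p)$ and $\sigma=\sigma(p)$ in \eqref{par}. In both parts $J/\sqrt V\to\infty$ and eventually $J\ge L/2$. This is immediate in (a) and follows from \eqref{elem} and \eqref{crit} in (b). Since $J/\sqrt V\le x/\kappa\le\sqrt x$, we have $x\to\infty$ and $\kappa=o(x)$.

\emph{Step 1: decomposition of the pair count.} Put $\theta_a=p_a-\mu$, $v_a=p_a(1-p_a)$, $s=mv$ and $\Gamma=\sum_a(m|\theta_a|)^3$. From $rm^2/4\le M\le rm^2/2$ we get
\[
2\lambda\le rs^2\le4\lambda,\qquad\sum_a(m\theta_a)^2\le4x,\qquad\Gamma\le8x^{3/2}.
\]
By \eqref{W}, $U_r=\sum_aW_{m,\mu}(S_a)-M(\hat\mu-\mu)^2$. Writing $W_a^*=W_{m,p_a}(S_a)$, this becomes
\begin{equation}\label{dec}
U_r=x+\sum_aW_a^*+(m-1)\sum_a\theta_a(S_a-mp_a)-M(\hat\mu-\mu)^2 .
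\end{equation}
The differences $g_a=v_a-v=\theta_a(1-\mu-p_a)$ satisfy $\sum_ag_a=-r\sigma^2$ and $0\le\theta_a^2-g_a^2\le\theta_a^2(4\mu+2|\theta_a|)$. By \eqref{Wmom}, $\sum_a\Var W_a^*=\lambda-2vx+\binom m2\sum_ag_a^2$. Consequently,
\begin{equation}\label{vars}
\begin{gathered}
0\le\kappa^2-\sum_a\Var W_a^*\le5sx+\Gamma,\\
\Var\Big((m-1)\sum_a\theta_aS_a\Big)\le4sx+\Gamma,\qquad\E\big[M(\hat\mu-\mu)^2\big]\le s .
\end{gathered}
\end{equation}
As $s\le2\kappa=o(x)$ and $\Gamma=o(x^2)$, it follows that $U_r/x\to1$ in probability. Also $x\le m^2\sum_ap_a^2\le(mr\mu)^2$, so $mrv\to\infty$. With $\Var\hat\mu\le v/(mr)$ we find
\begin{equation}\label{lhat}
\hat\lambda/\lambda=1+O_\P\big((mrv)^{-1/2}\big).
\end{equation}

\emph{Step 2: strong signals.} If $r$ is bounded, Lemma \ref{lem:tail}(a) gives $\pi_{r,2}=O_\P(\lambda/x^2)=o_\P(1)$, and the power tends to one. So let $r\to\infty$. By Lemma \ref{lem:tail}(b), for large $n$ the test rejects as soon as $U_r>C_0$ and
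\begin{equation}\label{rej}
H_{\hat\lambda}(U_r-C_0)\ge L+5\log L .
\end{equation}
By Step 1 and \eqref{Hineq}, the left side is at least $(1-o_\P(1))J$. Hence the power tends to one if $J\ge2L$.

\emph{Step 3: the range $L/2\le J\le2L$.} By \eqref{crit}, $\lambda=x/\tau\ge r^{-o(1)}$. Thus $(mrv)^2\ge2r\lambda\ge r^{1-o(1)}$, and \eqref{lhat} gives $\hat\lambda/\lambda=1+o_\P(1/L)$. With $G_n=(U_r-x)/\kappa$, the second bound in \eqref{Hineq} reads
\[
H_\lambda(U_r-C_0)\ge L+\sqrt V\big(z_n(p)+G_n-C_0/\kappa\big).
\]
Since $V\ge L/2$ and $\kappa\to\infty$, the first bound in \eqref{Hineq} and \eqref{rej} yield
\begin{equation}\label{powG}
\E_p[\varphi_{n,\alpha}]\ge\P\big(G_n\ge\varepsilon-z_n(p)\big)-o(1)\qquad\text{for every }\varepsilon>0 .
\end{equation}
Note also that $s\le2\kappa/\sqrt r$ and $x\le2\kappa\sqrt L$, so $s=o(\kappa)$ and $sx=o(\kappa^2)$. Along a subsequence, one of the following three cases occurs.

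(i) $\Gamma=o(\kappa^2)$. By \eqref{vars}, the last two terms in \eqref{dec} are $o_\P(\kappa)$, and $\sum_a\Var W_a^*\sim\kappa^2$. Further, $\sum_a(mv_a)^2\le4\kappa^2$ and $\max_amv_a\le s+\Gamma^{1/3}=o(\kappa)$. Hence $\sum_a\E(W_a^*)^4=o(\kappa^4)$ by \eqref{Wmom}. Lyapunov's theorem shows that $G_n$ is asymptotically standard normal, and \eqref{powG} proves both claims.

(ii) $m=2$, which can only happen in part (a). Then $\Gamma\le2\sum_a(m\theta_a)^2\le8x$. So $G_n=O_\P(1)$ by \eqref{vars}, and \eqref{powG} proves the claim.

(iii) $m\ge3$ and $\Gamma\ge c\kappa^2$ for some $c>0$. Now $x^2\le4L\kappa^2\le CLx^{3/2}$, so $x\le CL^2$ and $\lambda\le\kappa^2\le CL^3$. It follows that $m\mu\le2s\le CL^{3/2}r^{-1/2}$. In particular $K\le r^{3/5}$ with probability tending to one. Since $|\theta_a|^3\le p_a^3+\mu^3$,
\[
\Gamma':=\sum_a(mp_a)^3\ge\Gamma-r(m\mu)^3\longrightarrow\infty .
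\]
The variable $\sum_a\binom{S_a}3$ has mean at least $\Gamma'/27$. Only overlapping triples are correlated, so its variance is at most $C\sum_a\sum_{j=3}^5(mp_a)^j=O(\Gamma'^{5/3})$. Thus $T_{r,3}\to\infty$ in probability. By Lemma \ref{lem:tail}(c), $\pi_{r,3}\le C_0r^{-4}$ with probability tending to one, and the power tends to one. \qed

\subsection{Proof of Corollary \ref{cor:fixed}}
Here $M_r$ is of order $n^2$. Hence $x\to\infty$, and $J\ge x^2/(2\kappa^2)\ge M_r\sigma^4(p)\to\infty$. The last bound in \eqref{elem} gives $z_n(p)\to\infty$, and Theorem \ref{thm:power}(a) applies. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Put $m=\lceil n/R\rceil$, $L=\log R$ and $\rho=\sigma^2/v=\tau v$. Additional observations can only lower the risk, so we assume $n=mR$. Increasing $\sigma$ shrinks $\cA$, and $\zeta$ is continuous in $\sigma$ and tends to infinity with it. We may therefore assume $\zeta(M,\mu,\sigma,R)\to z$. Then \eqref{crit} and \eqref{elem} give
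\begin{equation}\label{small}
J\sim L,\qquad1+\tau=R^{o(1)},\qquad(m\rho)^2\le\frac{4x^2}{R\lambda}\le\frac{8(1+\tau)J}R=R^{-1+o(1)} .
\end{equation}

Let $\cP$ be the set of primes in $[R-R/L,R]$ and $N=|\cP|$. The prime number theorem in the form $\pi(y)=\operatorname{li}(y)+O(y/\log^3y)$ gives $N\ge R/(2L^2)$ for large $R$. All estimates below are uniform in $r\in\cP$. The residue classes modulo $r$ in $\{1,\dots,n\}$ have sizes $n_a\in[m,2m]$, and $M'=\sum_a\binom{n_a}2$ satisfies
\begin{equation}\label{Mprime}
0\le M'-M=\frac12\sum_an_a(n_a-m)\le m^2(R-r)\le\frac{4M}L .
\end{equation}
Let $\P_0$ be the law with $p_i\equiv\mu$. In this proof $S_a$ is the sum over the whole class $a$, and $W_a=W_{n_a,\mu}(S_a)$. By \eqref{Wbound}, $\tau W_a\ge-4m\rho\ge-1/2$ for large $n$. Hence
\[
\Lambda_r=\prod_{a=1}^r(1+\tau W_a)
\]
is the $\P_0$-density of a probability measure $\Q_r$, under which the classes are independent.

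\emph{Step 1: $\Q_r$ is within $o(1)$ in total variation of a mixture of laws $\P_p$ with $p\in\cA$.} Let $b=\max(1,2\sigma/\mu)$, which is $R^{o(1)}$ because $\sigma/\mu\le\sqrt\tau$. Let $\xi_1,\dots,\xi_r$ be i.i.d., equal to $b$ with probability $1/(1+b^2)$ and to $-1/b$ otherwise. They have mean zero and variance one. The numbers $q_a=\mu+\sigma\xi_a$ lie in $[\mu/2,3/4]$ for large $n$, since $\sigma/b\le\mu/2$ and $\sigma b\le\max(\mu/2,2\rho)$.

The products $X_I=\prod_{i\in I}\big((Y_i-\mu)/\sqrt v\big)$ are orthonormal under $\P_0$. Extend $q$ periodically. The mixture of the laws $\P_q$ has $\P_0$-density $\prod_af_a$, where
\[
f_a=\sum_{I\subset\text{class }a}\rho^{|I|/2}\,\E\big[\xi_1^{|I|}\big]X_I .
\]
The terms with $|I|\le2$ add up to $1+\tau W_a$. Therefore
\[
\sum_a\E_0\big(\sqrt{f_a}-\sqrt{1+\tau W_a}\big)^2\le2\sum_a\E_0(f_a-1-\tau W_a)^2\le2R\sum_{j\ge3}(2m\rho b^2)^j\longrightarrow0
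\]
by \eqref{small}. Squared Hellinger distances are subadditive over products, so the mixture is within $o(1)$ of $\Q_r$.

It remains to adjust the mean and the variance of the profile. By Chebyshev's inequality, with probability tending to one the averages of the $\xi_a$ and of the $\xi_a^2$ are within $R^{-2/5}$ of $0$ and $1$. On this event, standardise the $\xi_a$ by their empirical mean and standard deviation to obtain $\xi_a'$, and set $p_a=\mu+\sigma\xi_a'$. Then $|p_a-q_a|\le\sigma R^{-1/3}=o(\mu)$ for large $n$. So $p_a\in(0,1)$, $\mu(p)=\mu$ and $\sigma(p)=\sigma$, and thus $p\in\cA$. The Kullback--Leibler divergence of $\P_p$ from $\P_q$ is at most
\[
\sum_{i=1}^n\frac{(p_i-q_i)^2}{q_i(1-q_i)}\le8n\rho R^{-2/3}=8m\rho R^{1/3}\longrightarrow0 .
\]
Pinsker's inequality completes this step.

\emph{Step 2: under $\Q_r$, the variable $(\log\Lambda_r-J)/\sqrt V$ is asymptotically standard normal.} Put $\eta_a=\log(1+\tau W_a)$, $F_1=h$ and $F_j(t)=(1+t)|\log(1+t)|^j$ for $j=2,3$. The $\Q_r$-expectations of $\eta_a$, $\eta_a^2$ and $|\eta_a|^3$ are $\E_0F_j(\tau W_a)$ for $j=1,2,3$. Each $F_j(t)/t^2$, extended continuously at zero, is Lipschitz on $[-1/2,\infty)$. Hence
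\[
\big|\E_0F_j(\tau W_a)-F_j(\tau)\E_0W_a^2\big|\le C\tau^3\,\E_0\big[W_a^2|W_a-1|\big].
\]
We claim that the last expectation is at most $Cu^3$, where $u=n_a\mu$. For $u\ge1$ this follows from \eqref{Wmom}. For $u<1$ use $\P_0(S_a=k)\le u^k/k!$ and $|W_a-\binom{S_a}2|\le uS_a+u^2$. Then $S_a=0$ contributes $O(u^4)$, and each of $S_a=1$, $S_a=2$ and $S_a\ge3$ contributes $O(u^3)$.

Since $\tau u\le4m\rho$, the errors sum to $O(R(m\rho)^3)=o(1)$. Together with \eqref{Mprime} we obtain, under $\Q_r$,
\[
\sum_a\E\eta_a=J+O(1),\qquad\sum_a\E\eta_a^2\sim V,\qquad\sum_a\E|\eta_a|^3\le2V\ell+o(1)=o(V^{3/2}).
\]
The last relation uses $\sqrt V=\kappa\ell$, $\kappa\to\infty$ and $V\to\infty$. Finally, $0\le h(t)\le t^2$ gives $\sum_a(\E\eta_a)^2\le CR(m\rho)^4\to0$, and Lyapunov's theorem applies.

\emph{Step 3: for fixed $k$, uniformly in distinct $r_1,\dots,r_k\in\cP$,}
\begin{equation}\label{cross}
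\E_0[\Lambda_{r_1}\cdots\Lambda_{r_k}]\le1+o(1).
\end{equation}
Expand the product using the first expression in \eqref{W}. A term chooses, for each $c\le k$, at most one pair of time points from every class modulo $r_c$. Regard these pairs as edges of colour $c$ in a multigraph without isolated vertices. If the graph has $e$ edges, the term is $\tau^e\prod_i(Y_i-\mu)^{\deg i}$. Its expectation vanishes unless all degrees are at least two. In that case, with $j$ vertices, we have $j\le e\le kj$, and the expectation is bounded in modulus by
\[
\tau^ev^j\le\rho_*^j,\qquad\rho_*=\rho(1+\tau)^k .
\]
By \eqref{small}, $m\rho_*\le R^{-1/2+o(1)}$. A graph is determined by its connected components. So the left side of \eqref{cross} is at most $\exp(\sum_{j\ge2}c_j\rho_*^j)$, where $c_j$ counts the connected graphs of this kind with $j$ vertices and all degrees at least two.

The vertex set of such a graph carries a spanning tree. There are at most $4^j$ rooted plane trees with $j$ vertices, $n$ choices for the root, and at most $2km$ choices for each further vertex given its parent. The edges of one colour are determined by the set of their endpoints, because each class holds at most one of them. Hence
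\[
c_j\le4^jn(2km)^{j-1}2^{kj}\le R(C_km)^j .
\]
For $j=2$ we need a better bound. The two vertices are joined in at least two colours, so they are congruent modulo a product $r_cr_{c'}\ge R^2/4$. This gives $c_2\le C_kn^2/R^2=C_km^2$. Altogether,
\[
\sum_{j\ge2}c_j\rho_*^j\le C_k(m\rho_*)^2+R\sum_{j\ge3}(C_km\rho_*)^j\le R^{-1/2+o(1)},
\]
which proves \eqref{cross}.

\emph{Step 4: conclusion.} Define
\[
\tilde\Lambda=\frac1N\sum_{r\in\cP}\Lambda_r\mathbf 1\{\Lambda_r\le R/L^3\}.
\]
Since $\log L=o(\sqrt V)$, Step 2 gives
\[
\E_0\tilde\Lambda=\frac1N\sum_{r\in\cP}\Q_r(\log\Lambda_r\le L-3\log L)\longrightarrow\Phi(-z).
\]
Expand $\E_0\tilde\Lambda^k$ as a sum over $k$-tuples of primes. By \eqref{cross}, the tuples with distinct entries contribute at most $1+o(1)$. Those with exactly $j<k$ distinct entries contribute at most
\[
k^kN^{j-k}(R/L^3)^{k-j}(1+o(1))\le k^k(2/L)^{k-j}(1+o(1))\longrightarrow0 .
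\]
Thus $\limsup\E_0\tilde\Lambda^k\le1$ for every $k$. As $(y-1)_+\le y^k/k$ for $y\ge0$, this forces $\E_0(\tilde\Lambda-1)_+\to0$. By Step 1, uniformly over all tests $\psi$,
\begin{align*}
\E_0[\psi]+\sup_{p\in\cA}\E_p[1-\psi]&\ge\E_0\big[\psi+(1-\psi)\tilde\Lambda\big]-o(1)\ge\E_0\min(1,\tilde\Lambda)-o(1)\\
&=\E_0\tilde\Lambda-\E_0(\tilde\Lambda-1)_+-o(1)=\Phi(-z)-o(1).
\end{align*}
\qed

\subsection{Proof of Theorem \ref{thm:main}}
Now \eqref{par} and \eqref{zeta} refer to $M=n^2/(2R)$, and $L=\log R$. We need two properties of $\zeta$. First,
\[
\frac J{\sqrt V}=\sqrt\lambda\Big(e^{\ell/2}-\frac{\sinh(\ell/2)}{\ell/2}\Big),
\]
and the bracket is a power series in $\ell$ with non-negative coefficients. Since $V$ increases in $M$ and $\sigma$ as well, $\zeta$ increases in $M$ and $\sigma$. It clearly decreases in $r$. Second, $V\ge J$ implies $J/\sqrt V\le|z_n|+\sqrt L$, as one sees by distinguishing $J\le L$ and $J>L$. For $|c-1|\le3R/n$ we therefore have
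\begin{equation}\label{pert}
\zeta(cM,\mu,\sigma,R)=\frac{z_n}{\sqrt c}+\frac{(c-1)J}{\sqrt{cV}}=z_n+o(1+|z_n|).
\end{equation}

\emph{Upper bounds.} Take any sequence $p\in\cA$, with periods $r\le R$. Then
\[
M_r\ge\frac{(n-r)(n-2r)}{2r}\ge(1-3R/n)M,
\]
so $z_n(p)\ge z_n-o(1+|z_n|)$. If $z_n\to\infty$, the power tends to one by Theorem \ref{thm:power}(a). Now assume the conditions of (b) with finite $z$. Along a subsequence, $z_n(p)\to z'\in[z,\infty]$. The values of $x$ and $J$ belonging to $p$ are at least $1-o(1)$ times those of the class, and these tend to infinity by \eqref{crit}. If $z'$ is finite, \eqref{elem} therefore forces $r\to\infty$. In either case Theorem \ref{thm:power} gives limiting power at least $\Phi(z)$. This proves the claims on $\varphi_{n,\alpha}$. By Lemma \ref{lem:level}, letting $\alpha\downarrow0$ yields the upper bounds on $\gamma_n$. For $z=-\infty$ they are trivial.

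\emph{Lower bound in (b).} We have $R\binom{\lceil n/R\rceil}2=cM$ with $|c-1|\le R/n$. So \eqref{pert} and Theorem \ref{thm:lower} give $\liminf\gamma_n\ge\Phi(-z)$. For $z=-\infty$, apply the theorem with every finite value of $z$.

\emph{Necessity in (a).} Suppose that $z_n$ is bounded above along a subsequence. If $R\to\infty$ and $x\to\infty$, part (b) shows that $\gamma_n$ does not tend to zero. Otherwise, along a further subsequence, either $x$ is bounded, or $R$ is bounded and $x\to\infty$. For both cases consider the profile of period $R$ given by
\[
p_1=\mu+\sigma\sqrt{R-1},\qquad p_2=\dots=p_R=\mu-\sigma/\sqrt{R-1}.
\]
It has mean $\mu$ and variance $\sigma^2$. Every member of $\cA$ has variance at most $(R-1)\mu^2$, and $\cA$ is non-empty, so these numbers are non-negative. Hence $p\in\cA$ as soon as $\sigma\sqrt R\le1/2$.

If $x$ is bounded, then $\sigma\sqrt R=R\sqrt{2x}/n\to0$ and $\sum_{i\le n}|p_i-\mu|\le4\sqrt{2x}$. Samples from $\P_p$ and from the constant sequence $\mu$ can be coupled so that they coincide with probability $\prod_{i\le n}(1-|p_i-\mu|)$. This is a lower bound for $\gamma_n$ and stays away from zero.

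If $R$ is bounded and $x\to\infty$, then $J$ is bounded, since otherwise \eqref{elem} would make $z_n$ unbounded above. Hence $\ell\le2J/x\to0$, and $M\sigma^4/v^2=x^2/\lambda\le2(1+\tau)J$ is bounded. So $n\sigma^2/v$ is bounded, and again $\sigma\sqrt R\to0$. The Kullback--Leibler divergence $D$ of $\P_p$ from the law with constant $\mu$ is at most $2n\sigma^2/v$. The inequality $\gamma_n\ge e^{-D}/2$ \citep[Lemma 2.6]{tsy} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:explicit}}
In (a) we have $\lambda/L^2\to\infty$ and $w:=x/\sqrt\lambda=\sqrt{2L}+z+o(1)$. Thus $x\to\infty$ and $\tau=w/\sqrt\lambda=o(L^{-1/2})$. It follows that $J=w^2(1+O(\tau))/2=L+z\sqrt{2L}+o(\sqrt L)$ and $V\sim2L$, so $z_n\to z$.

In (b) we have $\mu\to0$, $\lambda\sim c^2L$ and $\tau\to t$. Thus $x\to\infty$, $J\sim c^2h(t)L$ and $V=O(L)$, so $z_n\to\pm\infty$ according to the sign of $c^2h(t)-1$. Theorem \ref{thm:main}(b) gives both claims. \qed

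\begin{thebibliography}{99}
\bibitem[Baraud et al.(2003)]{bhl} Baraud, Y., S. Huet and B. Laurent (2003). Adaptive tests of linear hypotheses by model selection. \emph{Ann. Statist.} 31, 225--251.
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Cai et al.(2016)]{cel} Cai, T. T., Y. C. Eldar and X. Li (2016). Global testing against sparse alternatives in time-frequency analysis. \emph{Ann. Statist.} 44, 1438--1466.
\bibitem[Cerovecki et al.(2020)]{cch} Cerovecki, C., V. Characiejus and S. H\"ormann (2020). The maximum of the periodogram of Hilbert space valued time series. arXiv:2007.02188.
\bibitem[Davis and Mikosch(1999)]{dm} Davis, R. A. and T. Mikosch (1999). The maximum of the periodogram of a non-Gaussian sequence. \emph{Ann. Probab.} 27, 522--536.
\bibitem[Fisher(1929)]{fisher} Fisher, R. A. (1929). Tests of significance in harmonic analysis. \emph{Proc. Roy. Soc. London A} 125, 54--59.
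\bibitem[Goldreich and Ron(2000)]{gr} Goldreich, O. and D. Ron (2000). On testing expansion in bounded-degree graphs. ECCC report TR00-020.
\bibitem[Gupta and Price(2022)]{gp} Gupta, S. and E. Price (2022). Sharp constants in uniformity testing via the Huber statistic. arXiv:2206.10722.
\bibitem[Huang and Meyn(2013)]{hm} Huang, D. and S. Meyn (2013). Generalized error exponents for small sample universal hypothesis testing. \emph{IEEE Trans. Inform. Theory} 59, 8157--8181.
\bibitem[Ingster and Suslina(2003)]{is} Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Juditsky and Nemirovski(2013)]{jn} Juditsky, A. and A. Nemirovski (2013). On detecting harmonic oscillations. arXiv:1301.5328.
\bibitem[Kipnis(2023)]{kipnis} Kipnis, A. (2023). The minimax risk in testing uniformity over large alphabets under missing-ball alternatives. arXiv:2305.18111.
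\bibitem[Leahy et al.(1983)]{leahy} Leahy, D. A., R. F. Elsner and M. C. Weisskopf (1983). On searches for periodic pulsed emission: the Rayleigh test compared to epoch folding. \emph{Astrophys. J.} 272, 256--258.
\bibitem[Paninski(2008)]{paninski} Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54, 4750--4755.
\bibitem[Schmidtke and Vetter(2024)]{sv} Schmidtke, F. and M. Vetter (2024). Testing for unspecified periodicities in binary time series. arXiv:2410.10203.
\bibitem[Sun et al.(2012)]{shg} Sun, Y., J. D. Hart and M. G. Genton (2012). Nonparametric inference for periodic sequences. \emph{Technometrics} 54, 83--96.
\bibitem[Tsybakov(2009)]{tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Watanabe and Hayashi(2014)]{wh} Watanabe, S. and M. Hayashi (2014). Strong converse and second-order asymptotics of channel resolvability. arXiv:1404.5507.
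\bibitem[Westfall and Young(1993)]{wy} Westfall, P. H. and S. S. Young (1993). \emph{Resampling-Based Multiple Testing}. Wiley.
\end{thebibliography}

\end{document}
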